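# Fast convergence of the Fischer–Burmeister Levenberg–Marquardt method at irregular solutions with applications to bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levenberg–Marquardt methods for complementarity systems are known to converge quadratically under a weak regularity condition if the maximum function is used, and under a much stronger one if the Fischer–Burmeister function is used. We ask whether the Fischer–Burmeister iteration actually slows down in between. It can: for a mixed linear complementarity problem in three variables which satisfies the weak condition, the convergence is only linear from an open set of starting points. However, this behavior is exceptional. Consider a system with $m\ge0$ surplus equations and a solution with $d$ biactive indices. Unless the Jacobian of the data at this solution belongs to a fixed algebraic hypersurface, the unmodified method converges $N$-step quadratically from every nearby starting point, where $N=\lfloor d/(m+1)\rfloor+1$. This number is optimal. As an application, we obtain fast convergence for an over-determined stationarity system from bilevel optimization in degenerate situations not covered so far.

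**Mathematics Subject Classification.** 49M15, 65H10, 90C30, 90C33

## 1 Introduction

A standard way to solve a complementarity system is to rewrite it as a nonsmooth equation and to apply a generalized Newton method [16]. The rewriting usually relies on the maximum function or on the Fischer–Burmeister (FB) function
$$
\varphi(a,b):=a+b+\sqrt{a^2+b^2}
$$
from [9]. The square of $\varphi$ is smooth, which makes globalization easy. On the other hand, the local theory of Newton and Levenberg–Marquardt (LM) methods is based on R-regularity of the solution for the FB function, whereas b-regularity suffices for the maximum function, see [4,5,7]. The relations between such conditions are charted in [13].

Jolaoso, Mehlitz, and Zemkoho [14] extended this comparison to over-determined mixed complementarity systems. We call their two conditions *FB-regularity* and *max-regularity*. They separate them by an example, and in their application to bilevel optimization, the FB method requires an additional assumption on the multipliers. All of this compares sufficient conditions. It leaves open what the FB iteration does if its condition fails. The question is natural for the LM method, whose steps remain well defined at singular matrices.

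Existing ways around a rank condition either require smoothness or change the algorithm. For smooth equations, an error bound suffices for quadratic convergence of LM methods [8,17], and [12] identifies nonsmooth residuals which are smooth near a solution. Fast convergence at degenerate solutions has been achieved by active-set identification [3], constrained subproblems [10], subproblems which retain the set-valued part of the problem [15], correction steps [6], and bundles of linearizations [2]. To the best of our knowledge, no result gives fast convergence of the plain FB iteration at a degenerate solution where its matrices lose rank.

Our starting point is the following observation. After a step which fails to be quadratic, each biactive pair is almost orthogonal to the gradient of $\varphi$ at its previous position. As long as the pair is not negligible, its direction thus follows a recursion which does not depend on the problem. Slow convergence requires that this recursion produces singular matrices again and again. This leads to the following results.

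- Max-regularity implies linear convergence, and two-step quadratic convergence if there is at most one biactive index (Corollary 4.2). With two biactive indices, the convergence can be exactly linear on an open set of starting points (Theorem 4.3).
- For any prescribed pattern of $d$ biactive indices and any number $m$ of surplus equations, the method converges $(\lfloor d/(m+1)\rfloor+1)$-step quadratically for all Jacobians outside an algebraic hypersurface (Theorem 4.5). This is our main result. For a square system with Gaussian Jacobian, it applies almost surely, while FB-regularity has probability at most $2^{-d}$.
- The number of steps cannot be reduced (Theorem 4.7).
- For the bilevel system from [14], the multiplier assumption and the second-order condition can be dropped for generic Hessians of the objectives (Theorem 5.1). Without any genericity, one index may violate the multiplier assumption if the penalty parameter is at most $1$ (Theorem 5.2).

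Section 2 collects notation and two tools. Section 3 contains a convergence criterion for general Newton-differentiable equations. Complementarity systems are treated in Section 4 and bilevel problems in Section 5. Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

We use the Euclidean norm $\|\cdot\|$, the $\ell_1$-norm $\|\cdot\|_1$, and closed balls $\mathbb B_\varepsilon(z)$. The identity matrix is $\mathbb I$, the all-ones vector is $\mathtt e$, and $\mathtt e_B$ is the indicator vector of an index set $B$. The pseudoinverse of $A$ is $A^\dagger$. A mapping is of class $C^{1,1}$ if it has a locally Lipschitz continuous derivative.

### 2.2 The gradient of the Fischer–Burmeister function

For $u\in\mathbb R^2\setminus\{0\}$, we have $\nabla\varphi(u)=(1,1)+u/\|u\|$ and $\nabla\varphi(u)^\top u=\varphi(u)$. These gradients form the unit circle $\mathbb S$ around $(1,1)$. This circle lies in $\mathbb R^2_+\setminus\{0\}$ and meets each ray of that quadrant. Hence, $(a,b)$ is orthogonal to an element of $\mathbb S$ if and only if $ab\le0$.

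For $u=(a,b)$ and $u'=(a',b')$ in $\mathbb C^2$, we define
$$
R(u,u'):=(a^2+b^2)(a'+b')^2-(aa'+bb')^2 .
$$
This polynomial is homogeneous in $u$ and in $u'$.

**Lemma 2.1.**

(a) Let $u,u'\in\mathbb R^2$. If $u=0$, or if $u\ne0$ and $\nabla\varphi(u)^\top u'=0$, then $R(u,u')=0$.

(b) Let $l\ge1$, and let $u^0,\dots,u^l\in\mathbb C^2\setminus\{0\}$ satisfy $R(u^{j-1},u^j)=0$ for $j=1,\dots,l$. Then $u^0$ and $u^l$ are not both multiples of $(1,1)$.

(c) The polar angle $\Gamma(\theta)$ of $\nabla\varphi(\cos\theta,\sin\theta)$ satisfies
$$
\Gamma'(\theta)=\frac{1+\cos\theta+\sin\theta}{3+2(\cos\theta+\sin\theta)} .
$$
In particular, $0\le\Gamma'\le2/5$ on the closed second and fourth quadrants.

*Proof.* For real $u\neq0$ and $r:=\|u\|$, we have
$$
R(u,u')=\bigl((r+a)a'+(r+b)b'\bigr)\bigl((r-a)a'+(r-b)b'\bigr).
$$
The first factor is $r\nabla\varphi(u)^\top u'$, which gives (a). Both factors are nonzero linear forms in $u'$ with nonnegative coefficients. Thus, if $u^0$ is a multiple of $(1,1)$, induction shows that each $u^j$, $j\ge1$, is a complex multiple of a real vector $(a,b)\neq0$ with $ab\le0$. This gives (b). Statement (c) follows by differentiation, since $|\cos\theta+\sin\theta|\le1$ on the two quadrants. ∎

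### 2.3 Elimination

We need the main theorem of elimination theory, i.e., closedness of projective morphisms [11, Theorem II.4.9], applied over $\mathbb Q$.

**Lemma 2.2.** Consider finitely many polynomials with integer coefficients in $x\in\mathbb C^l$ and $v^1,\dots,v^N\in\mathbb C^p$ which are homogeneous in each $v^k$. The set of all $x$ for which they have a common zero with $v^1,\dots,v^N\ne0$ is the common zero set of finitely many polynomials in $x$ with integer coefficients.

## 3 The local Levenberg–Marquardt method without a rank condition

Let $\bar z$ be a root of $\mathcal F\colon\mathbb R^p\to\mathbb R^q$. We assume that $\mathcal F$ is Newton-differentiable of order $1$ at $\bar z$ with a locally bounded Newton-derivative $D_N\mathcal F\colon\mathbb R^p\to\mathbb R^{q\times p}$. This means that, for some $L>0$ and all $z$ near $\bar z$,
$$
\|D_N\mathcal F(z)\|\le L,\qquad \|\mathcal F(z)-D_N\mathcal F(z)(z-\bar z)\|\le L\|z-\bar z\|^2. \tag{3.1}
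$$
We study the local method from [14] with the regularization parameter used there near a solution.

**Algorithm 3.1.** Fix $\gamma>0$ and $z^0\in\mathbb R^p$. As long as $\mathcal F(z^k)\ne0$, set $J_k:=D_N\mathcal F(z^k)$, $\nu_k:=\gamma\|\mathcal F(z^k)\|$, and
$$
z^{k+1}:=z^k-(J_k^\top J_k+\nu_k\mathbb I)^{-1}J_k^\top\mathcal F(z^k).
$$

If a root is reached, we continue the sequence constantly. The method *converges linearly at $\bar z$* if there are $\varepsilon>0$ and $\kappa\in(0,1)$ such that
$$
\|z^{k+1}-\bar z\|\le\kappa\|z^k-\bar z\|
$$
for all $z^0\in\mathbb B_\varepsilon(\bar z)$ and all $k$. It *converges $N$-step quadratically at $\bar z$* if, in addition,
$$
\|z^{k+N}-\bar z\|\le C\|z^k-\bar z\|^2
$$
with $C$ independent of $z^0$ and $k$. The convergence is then R-superlinear of order at least $2^{1/N}$.

Let $\Omega$ be the set of all limits of sequences
$$
\left(\frac{z^j-\bar z}{\|z^j-\bar z\|},\,D_N\mathcal F(z^j)\right),\qquad z^j\to\bar z,\quad z^j\ne\bar z .
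$$

**Definition 3.2.** Unit vectors $v^0,\dots,v^N$ form a *kernel chain of length $N$* if, for each $k=1,\dots,N$, there is a matrix $J$ with $(v^{k-1},J)\in\Omega$ and $Jv^k=0$.

The rank condition in [14, Theorem 3.2] excludes kernel chains of length $1$. Excluding longer ones is enough for fast convergence.

**Theorem 3.3.**

(a) If $Jv\ne0$ for all $(v,J)\in\Omega$, then $\|z-\bar z\|=O(\|\mathcal F(z)\|)$ near $\bar z$, and Algorithm 3.1 converges linearly at $\bar z$.

(b) If there is no kernel chain of length $N$, then (a) applies, and Algorithm 3.1 converges $N$-step quadratically at $\bar z$.

*Proof.* Let $\bar z=0$. For small $z\neq0$, write $J:=D_N\mathcal F(z)$, $r:=\mathcal F(z)-Jz$, $\nu:=\gamma\|\mathcal F(z)\|$, and $B:=J^\top J+\nu\mathbb I$.

(a) By compactness and (3.1), there is $c>0$ such that, near the origin,
$$
\|Jz\|\ge2c\|z\|,\qquad c\|z\|\le\|\mathcal F(z)\|\le2L\|z\|.
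$$
The successor $z^+$ of $z$ satisfies
$$
Bz^+=\nu z-J^\top r. \tag{3.2}
$$
Set $u:=\nu B^{-1}z$. A singular value decomposition gives $\|B^{-1}J^\top\|\le1/(2\sqrt\nu)$. Hence, $\|z^+-u\|$ and $\|Ju\|$ are $O(\|z\|^{3/2})$. In particular, $L\|z-u\|\ge\|Jz\|-\|Ju\|\ge c\|z\|$ for small $z$. As the eigenvalues of the symmetric matrix $\nu B^{-1}$ lie in $(0,1]$,
$$
\|u\|^2\le\|z\|^2-\|z-u\|^2\le(1-c^2/L^2)\|z\|^2 .
$$
This proves linear convergence.

(b) A pair $(v,J)\in\Omega$ with $Jv=0$ would give a constant kernel chain, so (a) applies. From (3.2), we obtain
$$
\|Jz^+\|^2\le (z^+)^\top Bz^+\le(2\gamma L+L^2)\|z\|^2\|z^+\|. \tag{3.3}
$$
If the claim fails, there are consecutive iterates $z^{0,j},\dots,z^{N,j}$ with $z^{0,j}\to0$ and $\|z^{N,j}\|>j\|z^{0,j}\|^2$. The norms of the iterates decrease, so $\|z^{k,j}\|>j\|z^{k-1,j}\|^2$ for $k=1,\dots,N$. Now (3.3) yields
$$
\left\|D_N\mathcal F(z^{k-1,j})\frac{z^{k,j}}{\|z^{k,j}\|}\right\|^2\le\frac{2\gamma L+L^2}{j}.
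$$
Along a subsequence, the normalized iterates converge to a kernel chain of length $N$, a contradiction. ∎

Statement (a) is an analogue of the linear convergence of Polyak's subgradient method for sharp semismooth functions [2, Theorem 2.1].

## 4 The Fischer–Burmeister method for mixed nonlinear complementarity systems

Let $z=(w,\xi)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, $p:=p_1+p_2$, and $m\ge0$. For $C^{1,1}$ mappings $\mathcal H\colon\mathbb R^p\to\mathbb R^{p_1+m}$ and $\mathcal G\colon\mathbb R^p\to\mathbb R^{p_2}$, we consider
$$
\mathcal H(z)=0,\qquad \mathcal G(z)\le0,\quad\xi\ge0,\quad\mathcal G(z)^\top\xi=0. \tag{MNLCS}
$$
Standard nonlinear complementarity problems correspond to $p_1=m=0$. From now on, Algorithm 3.1 is applied to
$$
\mathcal F(z):=\Bigl(\mathcal H(z),\ \bigl(\varphi(\mathcal G_i(z),-\xi_i)\bigr)_{i=1}^{p_2}\Bigr).
$$
Its Newton-derivative is formed by the chain rule, with a fixed element of $\mathbb S$ in place of $\nabla\varphi(0)$. Then (3.1) holds at each solution [14, Lemma 4.8].

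Fix a solution $\bar z=(\bar w,\bar\xi)$ and set
$$
I^+:=\{i\mid\bar\xi_i>0\},\qquad I^-:=\{i\mid\mathcal G_i(\bar z)<0\},\qquad I^{00}:=\{i\mid\mathcal G_i(\bar z)=\bar\xi_i=0\},
$$
as well as $d:=|I^{00}|$. For $v=(\delta w,\delta\xi)$, define
$$
\begin{aligned}
Ev&:=\bigl(\mathcal H'(\bar z)v,\ (\mathcal G_i'(\bar z)v)_{i\in I^+},\ (\delta\xi_i)_{i\in I^-}\bigr),\\
\pi_i(v)&:=(a_i(v),b_i(v)):=(\mathcal G_i'(\bar z)v,\,-\delta\xi_i)\qquad(i\in I^{00}).
\end{aligned}
$$
We call $\bar z$ *max-regular* if no $v\in\ker E\setminus\{0\}$ satisfies $a_i(v)b_i(v)=0$ for all $i\in I^{00}$. We call it *FB-regular* if no such $v$ satisfies $a_i(v)b_i(v)\le0$ for all $i\in I^{00}$. These are the assumptions of [14, Lemmas 4.4 and 4.9], respectively.

### 4.1 Kernel chains of the Fischer–Burmeister residual

**Lemma 4.1.** Let $(v,J)\in\Omega$ and $Jv'=0$. Then $Ev'=0$, and the following holds for each $i\in I^{00}$:

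(a) $a_i(v')b_i(v')\le0$;

(b) $\nabla\varphi(\pi_i(v))^\top\pi_i(v')=0$ if $\pi_i(v)\ne0$;

(c) $R(\pi_i(v),\pi_i(v'))=0$.

*Proof.* Let $z^j\to\bar z$ generate $(v,J)$. The gradients of $\varphi$ at $(\mathcal G_i(z^j),-\xi_i^j)$ tend to $(1,0)$ for $i\in I^+$ and to $(0,1)$ for $i\in I^-$. This gives $Ev'=0$. For $i\in I^{00}$, they tend to some $n_i\in\mathbb S$ along a subsequence, and $n_i^\top\pi_i(v')=0$. This gives (a). Furthermore,
$$
(\mathcal G_i(z^j),-\xi_i^j)/\|z^j-\bar z\|\to\pi_i(v),
$$
so $n_i=\nabla\varphi(\pi_i(v))$ if $\pi_i(v)\ne0$. This gives (b), and (c) follows from Lemma 2.1(a). ∎

**Corollary 4.2.** If $\bar z$ is max-regular, then Algorithm 3.1 converges linearly at $\bar z$. If, additionally, $\dim\ker E\le1$, which is the case for $d\le1$, then it converges two-step quadratically.

*Proof.* Suppose that $(v,J)\in\Omega$ and $Jv=0$. Lemma 4.1 gives $Ev=0$ and $\varphi(\pi_i(v))=0$ for all $i\in I^{00}$, contradicting max-regularity. Thus, Theorem 3.3(a) applies. If $\dim\ker E\le1$, a kernel chain of length $2$ would satisfy $v^2=\pm v^1$, which leads to the same contradiction. Finally, $v\mapsto(a_i(v))_{i\in I^{00}}$ is injective on $\ker E$, so $\dim\ker E\le d$. ∎

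In particular, the FB method is fast in [14, Example 4.10], which separates the two regularity conditions.

### 4.2 Max-regularity does not imply fast convergence

Let $\tau:=(1+\sqrt5)/2$ and $\varrho:=(4-\tau)/(5+\tau)=0.3599\ldots$

**Theorem 4.3.** Consider (MNLCS) with $z=(w,\xi_1,\xi_2)\in\mathbb R^3$ and
$$
\mathcal H(z):=\tfrac12w-\xi_1-\xi_2,\qquad\mathcal G_i(z):=\tfrac12w+\sqrt5\,\xi_i\quad(i=1,2).
$$
The origin is the only solution, and it is max-regular. For each $\gamma>0$, there is an open set $U$ with the origin in its closure such that, for all $z^0\in U$, the iterates of Algorithm 3.1 are nonzero and $\|z^{k+1}\|/\|z^k\|\to\varrho$.

*Proof.* If $\mathcal H(z)=0$, then $\mathcal G(z)^\top\xi=(\xi_1+\xi_2)^2+\sqrt5\|\xi\|^2$. This proves uniqueness and max-regularity.

*Step 1: a periodic kernel chain.* Set $t:=\tau+\sqrt\tau$, so that $t+1/t=2\tau$. Let $u:=(t,-1)$, $\tilde u:=(-1,t)$, and $r:=\|u\|$. From $r^2=2\tau t$, we get $(t-1)/r=1/\tau$ and
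$$
\nabla\varphi(u)^\top\tilde u=\nabla\varphi(\tilde u)^\top u=t-1-2t/r=0 .
$$
Thus, $\nabla\varphi(u)=\beta(t,1)$ and $\nabla\varphi(\tilde u)=\beta(1,t)$ for some $\beta>0$. By Lemma 2.1(c), $\Gamma'=\tau^{-2}$ at the polar angles of $u$ and $\tilde u$.

The numbers $x_1:=1/(t-\sqrt5)>0$ and $x_2:=1/(t^{-1}-\sqrt5)<0$ satisfy $x_1+x_2=1$ and $x_1x_2=-\tau/2$. Set $\bar v:=(2,x_1,x_2)$, $k_1:=-x_2/t>0$, and $k_2:=x_1>0$. Then $\pi_1(\bar v)=k_2u$ and $\pi_2(\bar v)=k_1\tilde u$, so
$$
\bar J:=\mathcal F'(\bar v)=\begin{bmatrix}1/2&-1&-1\\ \beta t/2&\beta/k_1&0\\ \beta/2&0&-\beta/k_2\end{bmatrix}.
$$
Let $\Sigma$ interchange $\xi_1$ and $\xi_2$. The matrix $\bar J$ has rank $2$. Its kernel is spanned by $\Sigma\bar v$, and the kernel of $\bar J^\top$ is spanned by the unit vector $\ell=(\ell_0,\ell_1,\ell_2)$ in direction $(\beta,k_1,-k_2)$. Furthermore,
$$
\bar v^\top\Sigma\bar v=\varrho\|\bar v\|^2. \tag{4.1}
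$$

*Step 2: the chain is attracting.* Near the ray through $\bar v$, the matrix $J=\mathcal F'(z)$ is a smooth function of the polar angles $\theta(z)=(\theta_1,\theta_2)$ of $\pi_1(z)$ and $\pi_2(z)$ alone. Set $\bar\theta:=\theta(\bar v)$. The smallest eigenvalue $\Lambda(\theta)\ge0$ of $J^\top J$ is simple, hence smooth, and $\Lambda(\theta)=O(\|\theta-\bar\theta\|^2)$. Let $y(\theta)$ be the associated smooth unit eigenvector with $y(\bar\theta)=\Sigma\bar v/\|\bar v\|$, and let $\vartheta_i$ be the polar angle of $\pi_i(y)$.

We denote derivatives at $\bar\theta$ in a direction $\dot\theta$ by a dot. Differentiating $J^\top Jy=\Lambda y$ gives $\bar J^\top(\dot Jy+\bar J\dot y)=0$, i.e.,
$$
\dot Jy+\bar J\dot y=\ell\,\ell^\top\dot Jy. \tag{4.2}
$$
Number the rows of $J$ by $0,1,2$. Row $0$ is constant, and for $i=1,2$,
$$
(Jy)_i=\|\nabla\varphi(\pi_i(z))\|\,\|\pi_i(y)\|\cos(\vartheta_i-\Gamma(\theta_i)).
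$$
At $\bar\theta$, the two gradients have equal norms, $\|\pi_i(y)\|$ is proportional to $k_i$, and the argument of the cosine is $\pi/2$ for $i=1$ and $-\pi/2$ for $i=2$. Hence, there is $c_0>0$ with
$$
(\dot Jy+\bar J\dot y)_i=c_0\ell_i(\tau^{-2}\dot\theta_i-\dot\vartheta_i),\qquad(\dot Jy)_i=c_0\ell_i\tau^{-2}\dot\theta_i\qquad(i=1,2).
$$
Inserting this into (4.2) yields
$$
\dot\vartheta_i=\tau^{-2}\bigl(\dot\theta_i-\ell_1^2\dot\theta_1-\ell_2^2\dot\theta_2\bigr),
$$
so $\|\dot\vartheta\|_1\le\tau^{-2}\|\dot\theta\|_1$. Since $\tau^{-2}<0.39$, all $\theta$ near $\bar\theta$ satisfy
$$
\|\theta(\Sigma y(\theta))-\bar\theta\|_1\le0.39\,\|\theta-\bar\theta\|_1. \tag{4.3}
$$

*Step 3: an invariant set.* For $\eta,\varepsilon>0$, define
$$
U:=\left\{z\ \middle|\ 0<\|z\|<\varepsilon,\ \left\|\frac z{\|z\|}-\frac{\bar v}{\|\bar v\|}\right\|<\eta,\ \|\theta(z)-\bar\theta\|_1<\|z\|^{3/4}\right\}.
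$$
For small $\eta$, this set is open and contains all small positive multiples of $\bar v$. On $U$, the parameter $\nu=\gamma\|\mathcal F(z)\|$ is of exact order $\|z\|$, while $\Lambda=O(\|z\|^{3/2})$. Positive homogeneity gives $\mathcal F(z)=Jz$, so the successor of $z\in U$ is
$$
z^+=\nu(J^\top J+\nu\mathbb I)^{-1}z=\frac{\nu}{\Lambda+\nu}(y^\top z)\,y+O(\|z\|^2), \tag{4.4}
$$
where $\nu/(\Lambda+\nu)=1+O(\|z\|^{1/2})$.

Choose first $\eta$ and then $\varepsilon$ small. By (4.1) and (4.4), $0.35\|z\|<\|z^+\|<0.37\|z\|$, and the direction of $\Sigma z^+$ differs from that of $\bar v$ by $O(\|z\|^{3/4})$. By (4.3) and $0.35^{3/4}>0.45$,
$$
\|\theta(\Sigma z^+)-\bar\theta\|_1\le0.39\|z\|^{3/4}+O(\|z\|)<\|z^+\|^{3/4}.
$$
Thus, $\Sigma z^+\in U$. The iteration commutes with $\Sigma$, so $\Sigma^kz^k\in U$ for all $k$. These points tend to zero, and their directions tend to that of $\bar v$. The claim follows from (4.1) and (4.4). ∎

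Along these sequences, $\|\mathcal F(z^{k+1})\|^2/\|\mathcal F(z^k)\|^2\to\varrho^2<0.13$. Hence, the ratio test of the globalized FB method [14, Algorithm 4.11] accepts all sufficiently late steps whenever its parameter is at least $0.13$. The method based on the maximum function converges quadratically here.

### 4.3 Fast convergence is generic

A *complex chain of length $N$* is a tuple $v^1,\dots,v^N\in\mathbb C^p\setminus\{0\}$ with
$$
Ev^k=0\quad(1\le k\le N),\qquad R(\pi_i(v^{k}),\pi_i(v^{k+1}))=0\quad(1\le k<N,\ i\in I^{00}). \tag{4.5}
$$
By Lemma 4.1, deleting $v^0$ from a kernel chain of length $N$ gives a complex chain of length $N$. By Lemma 2.2, existence of a complex chain is an algebraic condition on the Jacobian of the data. It is therefore enough to find a single Jacobian without one.

The difficulty is that a vanishing pair $\pi_i(v^k)=0$ restarts the recursion for the index $i$, since it puts no restriction on the next pair. The following lemma accounts for these restarts.

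Let $K\in\mathbb R^{(d+m)\times d}$ have the entries $1/(i+j)$. Its first $d$ rows form a symmetric matrix $K_1$, and its last $m$ rows form $K_2$. Each square submatrix of $K$ is a Cauchy matrix and, thus, invertible.

**Lemma 4.4.** Let $N(m+1)>d$. For all sufficiently small $\varepsilon>0$, there are no vectors $b^1,\dots,b^N\in\mathbb C^d\setminus\{0\}$ such that, with $a^k:=(\mathbb I+\varepsilon K_1)b^k$,
$$
K_2b^k=0\quad(1\le k\le N),\qquad R\bigl((a_i^k,b_i^k),(a_i^{k+1},b_i^{k+1})\bigr)=0\quad(1\le k<N,\ 1\le i\le d).
$$

*Proof.* Suppose that such vectors exist along a sequence $\varepsilon\downarrow0$, and normalize them to $\|b^k\|=1$. After passing to a subsequence, we may assume that

- the sets $Z_k:=\{i\mid a_i^k=b_i^k=0\}$ do not depend on $\varepsilon$,
- $b^k\to\bar b^k$, and thus $a^k\to\bar b^k$,
- for $i\notin Z_k$, the normalized pair $(a_i^k,b_i^k)$ converges to a unit vector $u_i^k\in\mathbb C^2$.

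Let $S_k\neq\emptyset$ be the support of $\bar b^k$.

For $i\in Z_k$, we have $(K_1b^k)_i=0$. Thus, $\bar b^k$ is annihilated by $|Z_k|+m$ rows of $K$. Since all square submatrices of $K$ are invertible,
$$
|S_k|\ge|Z_k|+m+1. \tag{4.6}
$$

For $i\in S_k$, we have $i\notin Z_k$, and $u_i^k$ is a multiple of $(1,1)$. Moreover, $R(u_i^j,u_i^{j+1})=0$ whenever $i\notin Z_j\cup Z_{j+1}$. If $i\in S_k\cap S_l$ with $k<l$, Lemma 2.1(b) therefore gives $i\in Z_j$ for some $j$ with $k<j<l$. Consequently,
$$
|\{k\mid i\in S_k\}|\le1+|\{k\mid i\in Z_k\}|\qquad(1\le i\le d).
$$
Summing over $i$ and using (4.6), we find
$$
N(m+1)+\sum_k|Z_k|\le\sum_k|S_k|\le d+\sum_k|Z_k|,
$$
a contradiction. ∎

**Theorem 4.5.** Fix $p_1,p_2,m$ and a partition $(I^+,I^-,I^{00})$ of $\{1,\dots,p_2\}$. Set $d:=|I^{00}|$ and
$$
N:=\left\lfloor\frac d{m+1}\right\rfloor+1 .
$$
There is a nonzero polynomial $P$ on $\mathbb R^{(p+m)\times p}$ with integer coefficients and the following property. Whenever $\bar z$ solves a system (MNLCS) with these index sets and $P(\mathcal H'(\bar z),\mathcal G'(\bar z))\ne0$, Algorithm 3.1 converges $N$-step quadratically at $\bar z$ for each $\gamma>0$.

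*Proof.* Take $\varepsilon$ as in Lemma 4.4, and consider the Jacobian given by
$$
\begin{aligned}
\mathcal H'(\bar z)v&:=(\delta w,\ K_2\,\delta\xi_{I^{00}}),\\
\mathcal G'_i(\bar z)v&:=\delta\xi_i\qquad(i\notin I^{00}),\\
(\mathcal G'_i(\bar z)v)_{i\in I^{00}}&:=-(\mathbb I+\varepsilon K_1)\,\delta\xi_{I^{00}}.
\end{aligned}
$$
For each complex $v\ne0$ with $Ev=0$, the vectors $a:=(a_i(v))_{i\in I^{00}}$ and $b:=(b_i(v))_{i\in I^{00}}$ satisfy $b\ne0$, $K_2b=0$, and $a=(\mathbb I+\varepsilon K_1)b$. By Lemma 4.4, this Jacobian has no complex chain of length $N$.

Apply Lemma 2.2 to (4.5). One of the resulting polynomials does not vanish at the above Jacobian, and we call it $P$. Wherever $P\ne0$, there is no complex chain and, hence, no kernel chain of length $N$. Theorem 3.3(b) completes the proof. ∎

**Remark 4.6.**

(a) The index sets are fixed before the Jacobian is chosen. Thus, the theorem does not remove degeneracy by a perturbation. No genericity is required of the starting point or of the nonlinear terms.

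(b) For $m=0$, FB-regularity is rare. It implies that the determinant of
$$
v\mapsto\bigl(Ev,\ (n_i^\top\pi_i(v))_{i\in I^{00}}\bigr)
$$
has constant sign on $\mathbb S^d$. Reverse the signs of a nonempty set of rows $\mathcal G_i'(\bar z)$, $i\in I^{00}$, and let $i_0$ be one of their indices. The determinant for $n_i\equiv(0,1)$ is preserved, while the one with only $n_{i_0}$ changed to $(1,0)$ is reversed. Hence, at most one of the $2^d$ sign patterns is FB-regular. For independent standard Gaussian entries, FB-regularity thus has probability at most $2^{-d}$, whereas $P\ne0$ almost surely.

(c) The theorem concerns full steps. It can be globalized by the watchdog idea from [1]. In each iteration of [14, Algorithm 4.11], first try $N$ full steps, and accept the result if it reduces $\|\mathcal F\|$ by a fixed factor. Otherwise, carry out the original iteration. Then either $\mathcal F(z^k)\to0$, or the method eventually coincides with the original one. Near a solution as in Theorem 4.5, each trial is accepted by Theorem 3.3, so the outer iterates converge quadratically.

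### 4.4 The number of steps is optimal

For $d\le m$, Theorem 4.5 gives $N=1$. In all other cases, neither $N$ nor the R-order $2^{1/N}$ can be improved by removing a larger algebraic set.

**Theorem 4.7.** Let $d\ge m+1$, $p_1:=1$, $p_2:=d$, and $N:=\lfloor d/(m+1)\rfloor+1$. There is a nonempty open set $\mathcal U\subset\mathbb R^{(p+m)\times p}$ with the following property. For each $(E,A)\in\mathcal U$ and $\gamma>0$, there are $C^{1,1}$ mappings with
$$
\mathcal H(0)=0,\qquad\mathcal G(0)=0,\qquad\mathcal H'(0)=E,\qquad\mathcal G'(0)=A,
$$
a constant $c>0$, and a sequence $0\ne z^k\to0$ generated by Algorithm 3.1 such that
$$
\|z^{(j+1)N}\|=\|z^{jN}\|^2,\qquad\|z^{jN+k}\|\ge c\|z^{jN}\|\qquad(j\ge0,\ 0\le k<N).
$$

*Proof.* Set $T:=N-1$ and $X(\delta w,\delta\xi):=\delta\xi$. For $s>0$, the gradient $\nabla\varphi(s,-1)$ is a positive multiple of $(1,\psi(s))$, where
$$
\psi(s):=\frac{\sqrt{1+s^2}-1}{\sqrt{1+s^2}+s}.
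$$
We have $0<\psi(s)<s$ and $\psi'(s)>0$. For $s\in(0,\infty)^d$, let $S_k(s):=\operatorname{diag}(\psi^k(s_i))$, where $\psi^k$ is the $k$-th iterate. We study the equations
$$
(A-S_k(s)X)v^k=0\quad(0\le k\le T),\qquad Ev^k=0\quad(1\le k\le T) \tag{4.7}
$$
together with the matrices $M_k:=\begin{bmatrix}E\\A-S_k(s)X\end{bmatrix}$.

*Step 1: a regular solution of (4.7).* Choose disjoint sets $B_1,\dots,B_T\subset\{1,\dots,d\}$ of size $m+1$, and set $\sigma_k:=\psi^k(1)$. Let $D$ be diagonal with entries $\sigma_k$ on $B_k$ and $0$ elsewhere. Let $C\in\mathbb R^{m\times d}$ equal $[\,\mathbb I\ \ {-\mathtt e}\,]$ on the columns of each $B_k$ and vanish elsewhere. A solution of (4.7) is given by
$$
E:=\begin{bmatrix}1&0\\0&C\end{bmatrix},\quad A:=\begin{bmatrix}(\mathbb I-D)\mathtt e&D\end{bmatrix},\quad s:=\mathtt e,\quad v^0:=(1,\mathtt e),\quad v^k:=(0,\mathtt e_{B_k})\ \ (k\geq1).
$$
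Here, $M_1,\dots,M_T$ have rank $p-1$, and $M_{T+1}$ has rank $p$.

We claim that the derivative of (4.7) with respect to $(s,v^0,\dots,v^T)$ is surjective. Let multipliers $y^k\in\mathbb R^d$ and $(\eta_0^k,\eta^k)\in\mathbb R\times\mathbb R^m$ for the two groups of equations annihilate its range.

- Varying $Xv^0$ gives $(D-\mathbb I)y^0=0$, so $y^0=0$.
- Varying $Xv^k$, $k\ge1$, gives $(D-\sigma_k\mathbb I)y^k+C^\top\eta^k=0$. The components in $B_k$ yield $\eta^k=0$, and then $y^k$ vanishes outside $B_k$.
- Varying $s_i$, $i\in B_k$, gives $(\psi^k)'(1)\,y_i^k=0$, so $y^k=0$.
- Varying the first component of $v^k$ now gives $\eta_0^k=0$.

This proves the claim.

*Step 2: the set $\mathcal U$.* Replace $v^k$, $k\ge1$, by $(0,\mathtt e_{B_k}+\varepsilon\mathtt e)$ with small $\varepsilon>0$. As $C\mathtt e=0$, we still have $Ev^k=0$. Since $v^0,\dots,v^T$ are linearly independent, a change of $A$ of size $O(\varepsilon)$ restores (4.7). Surjectivity and lower bounds on ranks persist. By the implicit function theorem, for all $(E,A)$ in a nonempty open set $\mathcal U$, the system (4.7) has a solution with
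$$
\begin{gathered}
Xv^k>0\quad(0\le k\le T),\qquad \ker M_{T+1}=\{0\},\\
(v^{k-1})^\top v^k>0,\quad\ker M_k=\mathbb Rv^k\qquad(1\le k\le T).
\end{gathered}
$$

Fix such data. Let $\mathcal F^0$ be the FB residual of the linear system $\mathcal H(z)=Ez$, $\mathcal G(z)=Az$, and set $J_k:=(\mathcal F^0)'(v^k)$. The pair $\pi_i(v^k)$ is a positive multiple of $(\psi^k(s_i),-1)$. Hence, $v^0,\dots,v^T$ lie on distinct rays, and $\ker J_k=\ker M_{k+1}$. We rescale by positive factors so that $\|v^0\|=1$ and, for $k<T$, $v^{k+1}$ is the orthogonal projection of $v^k$ onto $\ker J_k$.

*Step 3: the sequence.* For small $\rho_0>0$, set $\rho_{j+1}:=\rho_j^2$ and $z^{jN+k}:=\rho_jv^k$ for $0\le k\le T$. This sequence has the asserted norms. For $l=jN+k$, we have
$$
0\ne z^l-z^{l+1}\in(\ker J_k)^\perp,\qquad J_kz^{l+1}=O(\rho_j^2).
$$
Define $r^l(\nu):=\nu(J_k^\top)^\dagger(z^l-z^{l+1})-J_kz^{l+1}$. For small $\rho_0$, the mapping $\nu\mapsto\gamma\|J_kz^l+r^l(\nu)\|$ is a contraction of $[0,\infty)$. Its fixed point $\nu_l$ is positive and $O(\rho_j)$, so $r^l:=r^l(\nu_l)=O(\rho_j^2)$. By construction,
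$$
(J_k^\top J_k+\nu_l\mathbb I)(z^{l+1}-z^l)=-J_k^\top(J_kz^l+r^l).
$$
Since $\mathcal F^0(z^l)=J_kz^l$, it remains to find a system whose FB residual equals $\mathcal F^0+r^l$ near each $z^l$.

*Step 4: the nonlinear terms.* Choose $\eta>0$ such that the balls $\mathbb B_\eta(v^k)$ are disjoint and $Xv>0$ on them. For small $\rho_0$, all balls $\rho_j\mathbb B_\eta(v^k)$ are disjoint. Let $\omega$ be a smooth function with support in the open unit ball which equals $1$ near the origin, and set
$$
\mathcal F(z):=\mathcal F^0(z)+\sum_{l=jN+k}\omega\left(\frac{z-z^l}{\eta\rho_j}\right)r^l .
$$
Let $\mathcal H$ consist of the first $1+m$ components of $\mathcal F$, and denote the remaining ones by $f_1,\dots,f_d$. For $f>b$, the equation $\varphi(a,b)=f$ has the unique solution
$$
a=\chi(f,b):=\frac{f(f-2b)}{2(f-b)} .
$$
On $\rho_j\mathbb B_\eta(v^k)$, the quantity $f_i(z)+\xi_i$ is bounded below by a positive multiple of $\rho_j$, because $\varphi(a,b)>b$ for $b\ne0$ and $r^l=O(\rho_j^2)$. Define $\mathcal G_i(z):=\chi(f_i(z),-\xi_i)$ on these balls and $\mathcal G_i(z):=(Az)_i$ elsewhere.

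Then $\mathcal F$ is the FB residual of $(\mathcal H,\mathcal G)$, and both mappings are smooth away from the origin. Since $\chi$ and $\mathcal F^0$ are positively homogeneous, the derivatives of order $\alpha=0,1,2$ of $\mathcal H(z)-Ez$ and $\mathcal G(z)-Az$ are $O(\|z\|^{2-\alpha})$. Hence, $\mathcal H$ and $\mathcal G$ are of class $C^{1,1}$ with the required values and Jacobians at the origin. ∎

## 5 Applications in optimistic bilevel optimization

### 5.1 Model problem and stationarity system

For $w=(x,y)\in\mathbb R^n\times\mathbb R^m$, consider
$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in\operatorname*{argmin}_{y'}\{f(x,y')\mid g(x,y')\le0\},
$$
where all functions have locally Lipschitz continuous second derivatives. Given a penalty parameter $\lambda>0$ and multipliers $\xi=(\mu,\nu,\hat\nu)$, set
$$
L:=F+\mu^\top G+(\nu-\lambda\hat\nu)^\top g,\qquad\ell:=f+\hat\nu^\top g.
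$$
The stationarity system from [14, Section 5.1.1] is (MNLCS) with $\mathcal H:=(\nabla_wL,\nabla_y\ell)$ and $\mathcal G:=(G,g,g)$.

Fix a solution $\bar z=(\bar w,(\mu,\nu,\hat\nu))$, at which all derivatives below are evaluated. The condition LLICQ requires linear independence of the gradients $\nabla_yg_i$ of the active lower-level constraints. The condition BLICQ requires linear independence of the gradients $\nabla G_i,\nabla g_i$ of all active constraints. Define
$$
D_G:=\{i\mid G_i(\bar w)=\mu_i=0\},\qquad D_g:=\{i\mid g_i(\bar w)=\nu_i=\hat\nu_i=0\}.
$$
Let $\mathcal C$ be the subspace orthogonal to the gradients of all active constraints other than those indexed by $D_G$ and $D_g$.

Set $Q:=\nabla^2_{ww}L$ and $W:=(\nabla_y\ell)'_w$. A vector $v=(\delta w,\delta\mu,\delta\nu,\delta\hat\nu)$ lies in $\ker E$ if and only if its multiplier components vanish for all inactive constraints and
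$$
Q\,\delta w+G'^\top\delta\mu+g'^\top(\delta\nu-\lambda\,\delta\hat\nu)=0,\qquad W\delta w+g_y'^\top\delta\hat\nu=0,\qquad\delta w\in\mathcal C. \tag{5.1}
$$

In [14, Theorem 5.4], FB-regularity is derived from LLICQ, BLICQ, positive definiteness of $Q$ on $\mathcal C$, and $D_g=\emptyset$.

### 5.2 Local fast convergence

The Jacobians of this system are structured, so Theorem 4.5 does not apply directly. Its proof can be adapted because $K_1$ is symmetric.

**Theorem 5.1.** Let LLICQ and BLICQ hold, and set $d_0:=|D_G|+|D_g|$. There is a nonzero polynomial $P$ on the space of pairs of symmetric matrices of order $n+m$, depending only on $G$, $g$, $\lambda$, and $\bar z$, such that Algorithm 3.1 converges $(d_0+1)$-step quadratically at $\bar z$ whenever $P(\nabla^2F(\bar w),\nabla^2f(\bar w))\ne0$.

*Proof.* The Jacobian $(\mathcal H'(\bar z),\mathcal G'(\bar z))$ depends affinely on the two Hessians. By Lemma 2.2, Lemma 4.1, and Theorem 3.3, it suffices to find one pair of Hessians without a complex chain of length $d_0+1$.

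Choose $\nabla^2f(\bar w)$ such that $W=0$. Then (5.1) and LLICQ give $\delta\hat\nu=0$.

By BLICQ, there is an invertible matrix $\Xi$ whose first $d_0$ rows are the gradients indexed by $D_G$ and $D_g$, followed by the other active gradients and further rows. Take $K_1$ and a small $\varepsilon$ from Lemma 4.4, with $(d_0,0)$ in place of $(d,m)$. Choose $\nabla^2F(\bar w)$ such that
$$
Q=\Xi^\top\begin{bmatrix}(\mathbb I+\varepsilon K_1)^{-1}&0\\0&\mathbb I\end{bmatrix}\Xi .
$$
For complex $v$ with $Ev=0$, let $a$ consist of the first $d_0$ components of $\Xi\,\delta w$, and set $b:=-(\delta\mu_{D_G},\delta\nu_{D_g})$. The pairs $(a_i,b_i)$ are among the biactive pairs of $v$.

Multiplying the first equation in (5.1) by $\Xi^{-\top}$ gives $a=(\mathbb I+\varepsilon K_1)b$. Together with $\delta w\in\mathcal C$, it also shows that all other components of $\Xi\,\delta w$, $\delta\mu$, and $\delta\nu$ vanish. Thus, $v\ne0$ implies $b\ne0$, and Lemma 4.4 excludes complex chains of length $d_0+1$. ∎

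Our last result needs no genericity. It uses that $g$ occurs twice in $\mathcal G$, which forces the two associated pairs to align along a kernel chain.

**Theorem 5.2.** Let LLICQ and BLICQ hold, and let $Q$ be positive definite on $\mathcal C$. If $|D_g|=1$ and $0<\lambda\le1$, then Algorithm 3.1 converges $N$-step quadratically at $\bar z$ for some $N$.

*Proof.* By LLICQ and BLICQ, $v\in\ker E$ and $\delta w=0$ imply $v=0$. Hence, there is $c>0$ with $\delta w^\top Q\,\delta w\ge c$ for all unit vectors $v\in\ker E$.

Let $D_g=\{j\}$, and let $v^0,\dots,v^N$ be a kernel chain. For $v=v^k$, $k\ge1$, the two biactive pairs associated with $g_j$ are
$$
(a,b):=(g_j'\delta w,-\delta\nu_j),\qquad(a,\hat b):=(g_j'\delta w,-\delta\hat\nu_j).
$$
Multiply the first equation in (5.1) by $\delta w^\top$. Lemma 4.1(a) and $\lambda\le1$ give
$$
c\le\delta w^\top Q\,\delta w=-\sum_{i\in D_G}(G_i'\delta w)\,\delta\mu_i+ab-\lambda a\hat b\le a(b-\hat b).
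$$
In particular, $a\ne0$. Both pairs are therefore nonzero and lie in the same closed quadrant, namely the second or the fourth.

Let $\Delta_k\in[0,\pi/2]$ be the angle between them. Since $|a(b-\hat b)|$ is the area of the parallelogram they span, we get $c\le C\Delta_k$ with $C$ independent of the chain. By Lemma 4.1(b), the pairs of $v^{k+1}$ are orthogonal to the gradients of $\varphi$ at the pairs of $v^k$. Lemma 2.1(c) thus gives $\Delta_{k+1}\le\frac25\Delta_k$ for $1\le k<N$. Consequently,
$$
c\le C\,\frac\pi2\left(\frac25\right)^{N-1},
$$
which bounds $N$. Theorem 3.3(b) completes the proof. ∎

## 6 Concluding remarks

The gap between the regularity conditions for the maximum and the FB function is visible in the iterates: the FB method can be linearly convergent where the other one is quadratic. For each pattern of degeneracy, however, this only happens on a proper algebraic set of Jacobians. Outside of it, at most $\lfloor d/(m+1)\rfloor$ slow steps can occur in a row, and this bound is attained. In particular, surplus equations shorten the slow phases.

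Our results are local and give no estimate of the radius of convergence. Moreover, a structured family of problems, e.g. one with a fixed sparsity pattern, may lie entirely in the exceptional set. For an affine family of Jacobians, one member without a complex chain of a given length suffices for generic fast convergence, as in Theorem 5.1. We have not determined which sparsity patterns contain such a member, nor whether the restrictions on $\lambda$ and $|D_g|$ in Theorem 5.2 are necessary.
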